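# Mann Viscosity Subgradient Extragradient Algorithms with Adaptive Sampling: Strong Convergence and Evaluation Complexity for Finitely Many Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, we seek a common fixed point of $N$ strict pseudocontractions that also solves a variational inequality problem (VIP). The operator of the VIP is Lipschitzian, and either monotone or pseudomonotone and sequentially weakly continuous. Ceng, Petruşel and Yao proved that two cyclic Mann viscosity subgradient extragradient algorithms converge strongly, provided that the iterates are bounded and asymptotically regular. We remove these provisos and study how the cost depends on $N$. Let $N\ge2$, and let the initial error be at most one. Any method that evaluates the mappings in an order fixed in advance needs $\Omega(N\varepsilon^{-2})$ evaluations in the worst case to reach residual $\varepsilon$. We give a randomized variant that converges strongly on every sample path. With suitable parameters and probability at least $3/4$, it uses $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations to return a list of points on which every residual has mean at most $\varepsilon$. No randomized method has a better dimension-free order. A single point with all $N$ fixed point residuals at most $\varepsilon$ costs the same if these residuals are convex, and $O(N\varepsilon^{-2/3}+N^{2/3}\varepsilon^{-2})$ in general. The last bound is optimal for bounded $N$ and for $N\ge\varepsilon^{-4}$, and it includes the VIP residual when the operator is monotone.

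**Keywords:** subgradient extragradient method; viscosity approximation; strict pseudocontraction; common fixed point; adaptive sampling; oracle complexity

**MSC:** 47H05; 47H09; 47J25; 90C60

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $S:H\to H$ is called:

(i) monotone if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y$;

(ii) pseudomonotone if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;

(iii) sequentially weakly continuous on $C$ if $x_j\in C$ and $x_j\rightharpoonup x$ imply $Sx_j\rightharpoonup Sx$;

(iv) a $\zeta$-strict pseudocontraction, where $\zeta\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2\quad\forall x,y.$$

Given $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of $p\in C$ with $\langle Ap,y-p\rangle\ge0$ for all $y\in C$. For strict pseudocontractions $T_1,\dots,T_N$, put
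$$\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i).$$
For a fixed $\bar\ell>0$, this is the common zero set of the *residuals*
$$r_0(x)=\|x-P_C(x-\bar\ell Ax)\|,\qquad r_i(x)=\|x-T_ix\|\quad(1\le i\le N).$$

The subgradient extragradient method is due to Censor, Gibali and Reich [1]. Kraikaew and Saejung [2] gave a strongly convergent Halpern version, and Thong and Hieu [3] added inertia, a line search and a fixed point constraint. In 2019, Ceng, Petruşel and Yao [4] studied the scheme
$$\begin{cases}v_n=x_n+\sigma_n(x_n-x_{n-1}),\qquad u_n=P_C(v_n-\ell_nAv_n),\\ h_n=P_{C_n}(v_n-\ell_nAu_n),\qquad z_n=(1-\alpha_n)h_n+\alpha_nf(x_n),\\ x_{n+1}=\beta_nx_n+\gamma_nh_n+\delta_nT_{n\bmod N}z_n,\end{cases}$$
where $C_n$ is a half-space, together with the variant that has $\beta_nv_n$ in place of $\beta_nx_n$. Their assumptions include boundedness of $A(C)$ and a contraction constant below $1/2$ for $f:H\to C$. They prove that $x_n\to x^*=P_\Omega f(x^*)$ if and only if $x_n-x_{n+1}\to0$ and $\sup_n\|x_n-f(x_n)\|<\infty$. No rate is given.

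Strong convergence without conditions on the iterates is known for related schemes; see, e.g., [5–7]. The usual ways of handling many mappings are cyclic, simultaneous and remotest-operator controls [6,8], and independent random activation [9]. For one nonexpansive mapping, residual $\varepsilon$ costs $\Theta(\varepsilon^{-1})$ evaluations [10,11]. For $N$ mappings, evaluating all of them and taking a Mann step with the worst one gives $O(N\varepsilon^{-2})$ by telescoping.

The closest better bounds that we know concern minimizing the maximum of $N$ convex Lipschitz functions. Up to logarithmic factors, Carmon et al. [12] proved the lower bound $N\varepsilon^{-2/3}$, and Asi et al. [13] attained $N\varepsilon^{-2/3}+\varepsilon^{-2}$. That upper bound applies to metric projections through their distance functions. It does not apply to general strict pseudocontractions, whose residuals need not be convex and whose values do not supply subgradients of the residuals.

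In this paper we keep the elementary step of [4], choose the indices adaptively, and add one averaging operation after each block of steps. Theorem 1 proves strong convergence for a class of schemes containing both this method and the algorithms of [4]. Our main results are Theorems 2 and 3. For $N\ge2$ and initial error at most one, they give the following worst-case numbers of evaluations, with constant success probability.

| Task | Lower bound | Upper bound |
|---|---|---|
| A list on which each of $r_0,\dots,r_N$ has mean $\le\varepsilon$ | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ | the same |
| A point with $r_1,\dots,r_N\le\varepsilon$, if these functions are convex | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ | the same |
| A point with $r_1,\dots,r_N\le\varepsilon$, and $r_0\le\varepsilon$ if $A$ is monotone | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ | $N\varepsilon^{-2/3}+N^{2/3}\varepsilon^{-2}$ |

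There are no hidden logarithms. The upper bounds require a known bound on the initial error and $\alpha_n=O(1/(n+N))$. In contrast, each task needs order $N\varepsilon^{-2}$ evaluations if the order of evaluation is fixed in advance. This covers the algorithms of [4], sampling from a fixed distribution, and every method that evaluates all mappings at each iteration.

Several ingredients are borrowed. Reweighting violated constraints goes back to Clarkson [14] and Freund and Schapire [15], and it is combined with online updates in [16]. Testing a randomly chosen iterate is familiar from [17]. The proof of Theorem 1 follows a pattern used in [5,6]. The lower bounds use the resisting oracle of [18], the signed shift of [11] (here paired with an unsigned shift), the randomly labelled chain of [12], and the deterministic adversary of [19].

We need four preliminary facts.

**Lemma 1** ([20]). *A $\zeta$-strict pseudocontraction $T:H\to H$ is $\frac{1+\zeta}{1-\zeta}$-Lipschitzian, and $\mathrm{Fix}(T)$ is closed and convex. If $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $Tx=x$.*

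**Lemma 2** ([21]). *Let $A$ be continuous and pseudomonotone. A point $p\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

**Lemma 3.** *Let $A$ be $L$-Lipschitzian and pseudomonotone, let $l,\mu\in(0,1)$, and let $v\in H$. There is a largest $\ell\in\{\bar\ell,\bar\ell l,\bar\ell l^2,\dots\}$ for which $u=P_C(v-\ell Av)$ satisfies*
$$\ell\|Av-Au\|\le\mu\|v-u\|,\tag{1}$$
*and $\ell\ge\min\{\bar\ell,\mu l/L\}$. Let $h$ be the projection of $v-\ell Au$ onto $\{y:\langle v-\ell Av-u,y-u\rangle\le0\}$. Then*
$$\|h-p\|^2\le\|v-p\|^2-(1-\mu)(\|v-u\|^2+\|h-u\|^2)\quad\forall p\in\Omega.\tag{2}$$
*Moreover, $r_0(v)\le(\bar\ell/\ell)\|v-u\|$.*

**Proof.** All but the last assertion are Lemma 6 and inequality (5) of [4]. Put $g=v-u$ and $\bar g=v-P_C(v-\bar\ell Av)$. Monotonicity of the normal cone gives $\langle g/\ell-\bar g/\bar\ell,\bar g-g\rangle\ge0$. By the Cauchy–Schwarz inequality,
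$$(\|g\|/\ell-\|\bar g\|/\bar\ell)(\|\bar g\|-\|g\|)\ge0.$$
Since $\ell\le\bar\ell$, this excludes $\|\bar g\|/\bar\ell>\|g\|/\ell$. □

The next estimate is a standard consequence of cocoercivity.

**Lemma 4.** *Let $T$ be a $\zeta$-strict pseudocontraction. Let $Y$ be a nonempty finite list of points with barycenter $\bar y$ and diameter at most $D$, and let $\bar r$ be the mean of $\|y-Ty\|$ over $Y$. Then*
$$\|\bar y-T\bar y\|\le\bar r+\sqrt{2D\bar r/(1-\zeta)}.$$

**Proof.** Put $B=I-T$. Definition (iv) is equivalent to $\langle Bx-By,x-y\rangle\ge\frac{1-\zeta}2\|Bx-By\|^2$. Averaging over $Y$ gives
$$\tfrac{1-\zeta}2\operatorname{mean}\|By-B\bar y\|^2\le\operatorname{mean}\langle By-B\bar y,y-\bar y\rangle=\operatorname{mean}\langle By,y-\bar y\rangle\le D\bar r.$$
Now use $\|B\bar y\|\le\bar r+\operatorname{mean}\|By-B\bar y\|$. □

## 2. Main Results

The algorithms below are studied under the following hypotheses.

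- **(H1)** $T_1,\dots,T_N:H\to H$ are $\zeta$-strict pseudocontractions.
- **(H2)** $A:H\to H$ is $L$-Lipschitzian. It is either monotone, or pseudomonotone on $H$ and sequentially weakly continuous on $C$. Also, $\Omega\ne\emptyset$.
- **(H3)** $f:H\to H$ is a contraction with constant $\eta\in[0,1)$.
- **(H4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $|\sigma_n|\le\bar\sigma\alpha_n$ for some $\bar\sigma$.
- **(H5)** $\beta_n+\gamma_n+\delta_n=1$, where $\beta_n,\delta_n\ge b>0$, $\gamma_n\ge0$ and $\gamma_n\ge(\gamma_n+\delta_n)\zeta$.

All of them follow from the hypotheses of [4]. The contraction $P_\Omega f$ has a unique fixed point $x^*$. It is the unique point of $\Omega$ solving the hierarchical variational inequality
$$\langle f(x^*)-x^*,p-x^*\rangle\le0\quad\forall p\in\Omega.\tag{3}$$

A constant is called *structural* if it depends only on $\zeta,\eta,b,\bar\sigma,\mu,l$ and $\bar\ell L$. In particular, it does not depend on $N$. The letter $K$ denotes structural constants, which may change from line to line.

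Our first algorithm acts on *states* $\xi=(x,d)\in H\times H$, where $d$ is the inertial direction.

### Algorithm 1

**Initial Step:** Choose $x_0,x_1\in H$, $\bar\ell>0$ and $l,\mu\in(0,1)$. Put $\xi_1=(x_1,x_1-x_0)$. Divide the positive integers into consecutive blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ of bounded length. The indices $i_n\in\{1,\dots,N\}$ may be chosen in any way, provided that every index occurs in every block.

**Iteration Steps:** Given $\xi_n=(x_n,d_n)$, proceed as follows.

*Step 1.* Put $v_n=x_n+\sigma_nd_n$, and obtain $\ell_n,u_n,h_n$ from $v_n$ as in Lemma 3.

*Step 2.* With $w_n=x_n$ or $w_n=v_n$, compute
$$z_n=(1-\alpha_n)h_n+\alpha_nf(x_n),\qquad x_n^+=\beta_nw_n+\gamma_nh_n+\delta_nT_{i_n}z_n,$$
and put $\xi_n^+=(x_n^+,x_n^+-x_n)$.

*Step 3.* If $n$ is not the last element of its block $I_k$, put $\xi_{n+1}=\xi_n^+$. Otherwise, let $\xi_{n+1}$ be a convex combination of $\xi_n^+$ and the states $\xi_j$, $j\in I_k$, with weight at least $1/2$ on the *terminal state* $\xi_n^+$.

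Cyclic indices and weight one on the terminal state give the two algorithms of [4].

**Lemma 5.** *If $y_j\rightharpoonup\tilde x$ and $r_i(y_j)\to0$ for $0\le i\le N$, then $\tilde x\in\Omega$.*

**Proof.** Lemma 1 handles the fixed point constraints. For the VIP we argue as in [4, Lemma 8]. Put $u_j=P_C(y_j-\bar\ell Ay_j)$. Then $u_j\rightharpoonup\tilde x$, so $\tilde x\in C$. Fix $y\in C$. The projection inequality and Lipschitz continuity give
$$\langle Au_j,y-u_j\rangle\ge-\epsilon_j,\qquad0\le\epsilon_j\to0.$$
If $A$ is monotone, it follows that $\langle Ay,y-\tilde x\rangle\ge0$.

In the other case we may assume $A\tilde x\ne0$, since otherwise $\tilde x$ already solves the VIP. Weak continuity gives $\liminf\|Au_j\|>0$. Hence $y_j'=y+\epsilon_jAu_j/\|Au_j\|^2\to y$, and $\langle Au_j,y_j'-u_j\rangle\ge0$. By pseudomonotonicity, $\langle Ay_j',y_j'-u_j\rangle\ge0$, and in the limit $\langle Ay,y-\tilde x\rangle\ge0$. In both cases Lemma 2 applies. □

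Put $\nu=b(1-\mu)/4$ and $a=b(1-\eta)$. For a fixed $p\in\Omega$, define
$$E(x,d)=\|x-p\|^2+\nu\|d\|^2,\qquad D_n=\|x_n-p\|+\|f(p)-p\|,$$
$$\rho_n^2=\|x_n^+-w_n\|^2+\|v_n-u_n\|^2+\|h_n-u_n\|^2+\|d_n\|^2.$$

**Lemma 6.** *Every step of Algorithm 1 satisfies*
$$\|x_n^+-x_n\|+r_0(x_n)+r_{i_n}(x_n)\le K(\rho_n+\alpha_nD_n).\tag{4}$$
*There is a structural $\alpha_*\in(0,1)$ such that, whenever $\alpha_n\le\alpha_*$,*
$$E(\xi_n^+)\le(1-a\alpha_n)E(\xi_n)-\tfrac\nu2\rho_n^2+\alpha_n\tau_n,\tag{5}$$
*where*
$$\tau_n=2\max\{0,\langle f(p)-p,x_n-p\rangle\}+K\sqrt{\alpha_n}\,\|f(p)-p\|^2.$$
*For these $n$, we also have*
$$E(\xi_n^+)\le\max\{E(\xi_n),K\|f(p)-p\|^2\}.\tag{6}$$

**Proof.** We omit the subscript $n$ and put $t=T_iz$. We have $\|f(x)-x\|\le2D$ and
$$\delta(t-h)=x^+-w+(1-\beta)(w-h).$$
Together with the definition of $\rho$, these give
$$\|v-x\|\le K\alpha\rho,\quad\|x^+-x\|+\|h-x\|+\|t-h\|\le K\rho,\quad\|z-h\|\le K\alpha(D+\rho).\tag{7}$$
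All residuals are $K$-Lipschitzian. Since $r_i(z)=\|z-t\|$, and $r_0(v)\le K\|v-u\|$ by Lemma 3, estimate (4) follows.

Write $x^+=\beta w+(1-\beta)y$ with $y=(\gamma h+\delta t)/(\gamma+\delta)$. Expanding both convex combinations yields
$$\|x^+-p\|^2=\beta\|w-p\|^2+\gamma\|h-p\|^2+\delta\|t-p\|^2-\tfrac{\beta}{1-\beta}\|x^+-w\|^2-\tfrac{\gamma\delta}{\gamma+\delta}\|h-t\|^2.$$
By (H1) and (H5),
$$\begin{aligned}\|x^+-p\|^2\le{}&\beta\|w-p\|^2+\gamma\|h-p\|^2+\delta\|z-p\|^2-\beta\|x^+-w\|^2\\&+\zeta\delta(\|z-t\|^2-\|h-t\|^2).\end{aligned}\tag{8}$$
Put $\Xi=\alpha D\rho+\alpha\rho^2+\alpha^2D^2$. From (7) we obtain
$$\begin{aligned}\|z-t\|^2-\|h-t\|^2&\le K\Xi,\\ \|v-p\|^2&\le\|x-p\|^2+K\Xi,\\ \|z-p\|^2&\le\|h-p\|^2+2\alpha\langle f(x)-x,x-p\rangle+K\Xi.\end{aligned}$$
Substituting these estimates and (2) into (8) gives
$$\|x^+-p\|^2\le\|x-p\|^2-4\nu(\rho^2-\|d\|^2)+2\alpha\delta\langle f(x)-x,x-p\rangle+K\Xi.$$
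Also, $\|x^+-x\|^2\le2(\rho^2-\|d\|^2)+K\Xi$. Therefore
$$E(\xi^+)\le E(\xi)-\nu\rho^2+2\alpha\delta\langle f(x)-x,x-p\rangle+K\Xi.$$
The last two terms are estimated by
$$\delta\langle f(x)-x,x-p\rangle\le-a\|x-p\|^2+\max\{0,\langle f(p)-p,x-p\rangle\},$$
$$\Xi\le2\sqrt\alpha\,\rho^2+4\alpha^{3/2}(\|x-p\|^2+\|f(p)-p\|^2).$$
Since $\|d\|\le\rho$, this proves (5) for a sufficiently small structural $\alpha_*$.

Finally, $\tau\le\frac a2E(\xi)+K\|f(p)-p\|^2$. Hence $E(\xi^+)\le(1-a\alpha/2)E(\xi)+K\alpha\|f(p)-p\|^2$, which implies (6). □

**Theorem 1.** *Under (H1)–(H5), every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the solution $x^*$ of (3).*

**Proof.** Take $p=x^*$. We use three steps.

**Step 1.** *An inequality for blocks.* By (6) and convexity of $E$, the states are bounded. Put
$$E_k=E(\xi_{n_k}),\quad\Lambda_k=\sum_{n\in I_k}\alpha_n,\quad S_k=\sum_{n\in I_k}\rho_n^2,\quad\bar\tau_k=\max_{n\in I_k}\tau_n.$$
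Then $\Lambda_k\to0$, $\sum_k\Lambda_k=\infty$, and $\{\bar\tau_k\}$ is bounded.

Let $k$ be so large that $\Lambda_k\le\min\{\alpha_*,1/2\}$. By (5), $E\le E_k+\Lambda_k\bar\tau_k$ at every state of the block. Since
$$\tfrac12\le\prod_{n\in I_k}(1-a\alpha_n)\le1-\tfrac a2\Lambda_k,$$
the value of $E$ at the terminal state is at most $(1-a\Lambda_k/2)E_k-\nu S_k/4+\Lambda_k\bar\tau_k$. Convexity now gives
$$E_{k+1}\le(1-\tfrac a4\Lambda_k)E_k-\tfrac\nu8S_k+\Lambda_k\bar\tau_k.\tag{9}$$

**Step 2.** *If $S_k\to0$ along a subsequence, then $\bar\tau_k\to0$ along it.* It suffices to treat a further subsequence with $x_{n_k}\rightharpoonup\tilde x$. By (4) and the bound on the block lengths, $\max_{n\in I_k}\|x_n-x_{n_k}\|\to0$. Every index occurs in $I_k$, so (4) also gives $r_i(x_{n_k})\to0$ for all $i$. Thus $\tilde x\in\Omega$ by Lemma 5, and (3) implies $\bar\tau_k\to0$.

**Step 3.** *Convergence.* Fix $\epsilon>0$. By Step 2 there is $\epsilon'>0$ such that every large $k$ satisfies $\bar\tau_k\le\epsilon$ or $S_k\ge\epsilon'$. In the second case, $\Lambda_k\bar\tau_k\le\nu S_k/8$ once $k$ is large. In both cases, (9) gives
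$$E_{k+1}\le(1-a\Lambda_k/4)E_k+\epsilon\Lambda_k.$$
Thus $\limsup E_k\le4\epsilon/a$, and so $E_k\to0$. Since $E(\xi_n)\le E_k+\Lambda_k\bar\tau_k$ for $n\in I_k$, we conclude that $x_n\to x^*$. □

We now specify the blocks, indices and averaging weights so as to reduce the number of evaluations. From here on, $N\ge2$.

### Algorithm 2

**Initial Step:** In addition to the data of Algorithm 1, choose $G>0$ and $\theta\in\{1/6,1/2\}$, and put $q=N^\theta$. The steps are organized as follows.

- A *block* consists of $2N$ steps, and a *group* consists of 15 consecutive blocks.
- The successive *epochs* consist of $s=1,2,4,\dots$ groups.
- An epoch is divided into *windows* of $m$ consecutive groups, where $m$ is the largest power of two not exceeding $\min\{s,q\}$.

In the epoch with $s$ groups, put
$$\kappa=G/\sqrt s,\qquad\lambda=15q\kappa/\sqrt N.$$
At the start of each window, set $\omega_1=\dots=\omega_N=1$.

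**Iteration Steps:** Block $k$ is carried out as follows.

*Step 1.* Put $\pi_i=\omega_i/\sum_j\omega_j$. Perform $N$ steps of Algorithm 1 with the indices $1,\dots,N$. Then perform $N$ steps with independently drawn indices, choosing $i$ with probability $(1+N\pi_i)/(2N)$.

*Step 2.* Draw $n'$ uniformly and independently from the last $N$ elements of $I_k$. Call $y_k=x_{n'}$ the *checkpoint* of the block. Close the block with
$$\xi_{n_{k+1}}=\tfrac14\xi_{n_k}+\tfrac14\xi_{n'}+\tfrac12\xi^+_{n_{k+1}-1}.\tag{10}$$

*Step 3.* Evaluate all residuals at $y_k$, and form the *score*
$$Z_k=\sum_{i=1}^N(1+N\pi_i)r_i(y_k)^2+Nr_0(y_k)^2+\|y_k-x_{n_k}\|^2+\|y_k-x_{n_{k+1}}\|^2.$$
If $Z_k\le\kappa^2$, *accept* the block and multiply each $\omega_i$ by $q^{g_{i,k}/2}$, where
$$g_{i,k}=\min\{1,r_i(y_k)/\lambda\}.$$
Otherwise, leave the weights unchanged.

**Output of an epoch:** Select a window with least total score. In it, *keep* the groups whose total score is at most $\kappa^2$. Return the list $Y$ of their checkpoints and its barycenter $\bar y$, or report failure if no group is kept. In either case, continue with the next epoch.

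A block uses $3N$ evaluations of individual mappings $T_i$. By Lemma 3, it also uses at most $KN$ evaluations of $A$, $f$ and $P_C$. The barycenter can be computed while storing only $O(N)$ real numbers and a fixed number of vectors.

For the rate estimates we impose one more hypothesis.

- **(H6)** $\alpha_n\le\alpha_*/(n+N)$ for all $n$, and $\|x_1-p\|+\|x_1-x_0\|+\|f(p)-p\|\le R$ for some $p\in\Omega$.

For instance, if $x_0=x_1$ and $f\equiv x_1$, one may take $R=2\operatorname{dist}(x_1,\Omega)$.

**Lemma 7.** *Under (H1)–(H6), the total score of every epoch has expectation at most $KR^2$.*

**Proof.** Use the point $p$ from (H6). By (6) and convexity, $E\le KR^2$ at all states. Consequently, $D_n\le KR$ and $\tau_n\le KR^2$.

The function $E$ is a squared Hilbert distance on $H\times H$. Hence $E_{k+1}$ is at most the weighted mean of the three values of $E$ in (10), minus
$$\tfrac14\|x_{n_k}-x_{n_{k+1}}\|^2+\tfrac14\|y_k-x_{n_{k+1}}\|^2.$$
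This quantity is at least $V_k/12$, where $V_k=\|y_k-x_{n_k}\|^2+\|y_k-x_{n_{k+1}}\|^2$. With the notation of the proof of Theorem 1, inequality (5) therefore gives
$$E_{k+1}\le E_k-\tfrac\nu4S_k-\tfrac1{12}V_k+KR^2\Lambda_k.$$
The epoch with $s$ groups contains $30Ns$ steps, each with $n+N\ge Ns$. The sum of its $\alpha_n$ is thus at most 30. Telescoping shows that, on every sample path,
$$\sum_{k\text{ in the epoch}}(S_k+V_k)\le KR^2.\tag{11}$$

Let $I_k'$ be the second half of $I_k$. For $n\in I_k'$, the point $x_n$ is determined before $i_n$ is drawn. Since $n'$ is uniform on $I_k'$,
$$\mathbb E(Z_k-V_k)=\mathbb E\sum_{n\in I_k'}\big(2r_{i_n}(x_n)^2+r_0(x_n)^2\big)\le K\,\mathbb ES_k+KR^2\Lambda_k,$$
where the inequality uses (4). Sum over the epoch and apply (11). □

**Lemma 8.** *For every window and every $i\in\{1,\dots,N\}$, the sum of $g_{i,k}$ over the accepted blocks of the window is at most 14.*

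**Proof.** Put $\chi=\frac12\ln q>0$, so that $\chi e^\chi\le q$. For $g\in[0,1]$, Taylor's formula gives
$$q^{g/2}=e^{\chi g}\le1+\chi g+\tfrac12\chi qg^2.$$
In an accepted block, $\sum_i\pi_ir_i(y_k)^2\le\kappa^2/N$. Hence
$$\sum_i\pi_ig_{i,k}^2\le(15q)^{-2},\qquad\sum_i\pi_ig_{i,k}\le(15q)^{-1}.$$
The total weight is therefore multiplied by at most $1+2\chi/(15q)$. A window contains $15m\le15q$ blocks, so its final total weight is at most $Ne^{2\chi}$. The final value of $\omega_i$ is $\exp(\chi\sum_kg_{i,k})$. Thus
$$\sum_kg_{i,k}\le\frac{\ln N}\chi+2=\frac2\theta+2\le14.\qquad\square$$

**Theorem 2.** *Under (H1)–(H5), Algorithm 2 satisfies $x_n\to x^*$ on every sample path. Assume also (H6). Fix $Q\ge45N$, and consider the last epoch completed within $Q$ evaluations of the mappings $T_i$. With probability at least $1-KR^2/G^2$, its list $Y$ is nonempty and the following statements hold.*

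*(a) If $\theta=1/2$, then $r_0(y)\le KGQ^{-1/2}$ for every $y\in Y$, and*
$$\max_{1\le i\le N}\frac1{|Y|}\sum_{y\in Y}r_i(y)\le KG\left[\Big(\frac NQ\Big)^{3/2}+\frac1{\sqrt Q}\right].\tag{12}$$
*The same bound holds for $r_i(\bar y)$ whenever $r_i$ is convex, in particular when $T_i$ is affine or a relaxed metric projection.*

*(b) If $\theta=1/6$, then, without any convexity assumption,*
$$\max_{1\le i\le N}r_i(\bar y)\le KG\left[\Big(\frac NQ\Big)^{3/2}+\frac{N^{1/3}}{\sqrt Q}\right].\tag{13}$$
*If $A$ is monotone, then $r_0(\bar y)$ obeys this bound as well.*

**Proof.** Every realization of Algorithm 2 is an instance of Algorithm 1, so convergence follows from Theorem 1. We prove the estimates in four steps.

**Step 1.** *The selected window.* The next epoch has not been completed, so $45N(4s-1)>Q$. Thus $s>Q/(180N)$, and
$$\kappa\le KG\sqrt{N/Q},\qquad\frac\kappa m\le KG\left[\Big(\frac NQ\Big)^{3/2}+\frac{N^{1/2-\theta}}{\sqrt Q}\right].\tag{14}$$
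By Lemma 7 and Markov's inequality, the total score of the epoch is at most $G^2/2=s\kappa^2/2$ with probability at least $1-KR^2/G^2$. We work on this event.

There are $s/m$ windows, so the selected one has total score at most $m\kappa^2/2$. At least $m/2$ of its groups are therefore kept, and $|Y|\ge15m/2$. Every block of a kept group is accepted. Hence
$$r_0(y)\le\kappa/\sqrt N,\qquad r_i(y)\le\kappa\qquad(y\in Y,\ 1\le i\le N).\tag{15}$$

**Step 2.** *Mean residuals.* Since $\lambda\le15\kappa$, (15) gives $r_i(y_k)\le15\kappa g_{i,k}$ for every checkpoint in $Y$. By Lemma 8,
$$\frac1{|Y|}\sum_{y\in Y}r_i(y)\le\frac{210\kappa}{|Y|}\le\frac{28\kappa}m.$$
Together with (14), (15) and Jensen's inequality, this proves (a).

**Step 3.** *Fixed point residuals at the barycenter.* Let $\theta=1/6$. The definition of the score gives $\|y_{k+1}-y_k\|\le\sqrt{Z_k}+\sqrt{Z_{k+1}}$. By the Cauchy–Schwarz inequality, the checkpoints of a kept group have diameter at most $2\sqrt{15}\,\kappa\le8\kappa$, and
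$$\operatorname{diam}Y\le2\sqrt{15m\cdot m\kappa^2/2}\le6m\kappa.\tag{16}$$

Fix $i\in\{1,\dots,N\}$. Call a checkpoint in $Y$ *exceptional* if $r_i(y_k)\ge\lambda$, that is, if $g_{i,k}=1$. By Lemma 8 there are at most 14 such checkpoints. Every kept group has 15 checkpoints, so it contains one that is not exceptional.

Replace each exceptional checkpoint by a nonexceptional one from the same group. Let $Y'$ be the resulting list, with barycenter $\bar y'$. The entry of $Y'$ in position $k$ has residual at most $\lambda g_{i,k}$. Therefore
$$\|\bar y-\bar y'\|\le\frac{14\cdot8\kappa}{|Y|}\le\frac{15\kappa}m,\qquad\frac1{|Y'|}\sum_{y\in Y'}r_i(y)\le\frac{14\lambda}{|Y|}\le\frac{2\lambda}m.$$
Apply Lemma 4 to $Y'$, using (16) and the Lipschitz continuity of $r_i$. This gives
$$r_i(\bar y)\le K\big(\kappa/m+\sqrt{\kappa\lambda}\big).$$
Since $\lambda=15N^{-1/3}\kappa$, estimate (13) follows from (14).

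**Step 4.** *The VIP residual at the barycenter.* Let $\theta=1/6$, and let $A$ be monotone. The sum of $A$ and the normal cone of $C$ is maximal monotone [22]. Its resolvent $J$ with parameter $\bar\ell$ is nonexpansive and is characterized by $Jx=P_C(x-\bar\ell AJx)$.

For $u=P_C(x-\bar\ell Ax)$, we have $\|u-Jx\|\le\bar\ell L\|x-Jx\|$. Moreover, $u=J(x-\bar\ell Ax+\bar\ell Au)$, so $\|u-Jx\|\le\bar\ell L\|x-u\|$. Thus $r_0(x)$ and $\|x-Jx\|$ are within a factor $1+\bar\ell L$ of each other.

Apply Lemma 4 to $J$ and $Y$. By (15), (16) and $m\le N^{1/6}$,
$$r_0(\bar y)\le K\Big(\kappa N^{-1/2}+\sqrt{m\kappa^2N^{-1/2}}\Big)\le K\kappa N^{-1/6}.$$
By (14), this completes the proof of (b). □

Taking $G$ to be a sufficiently large structural multiple of $R$ makes the success probability at least $3/4$. This gives the upper bounds stated in Section 1.

We turn to lower bounds. Here $A=0$, $C=H$, $f\equiv0$ and $x_0=x_1=0$. A *method* makes at most $Q$ queries $(i,x)$, receives the answers $T_ix$, and returns a point $\hat y$. Its queries and output may depend on earlier answers and on a random seed. We assume only that the indices, and the norms and coordinates of the points, are measurable in the seed.

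A method is *oblivious* if its sequence of indices depends on the seed alone. It is *finitely branching* if, given its past queries and answers, it has finitely many possible next actions. Deterministic methods and Algorithm 2 are finitely branching.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $Q\ge N\ge2$ and $R>0$. Consider any method on a nonseparable Hilbert space, or any finitely branching method on an infinite-dimensional Hilbert space. For each applicable case below, there are affine nonexpansive mappings $T_1,\dots,T_N$, with a common fixed point of norm $R$, such that with probability at least $1/2$ the error $\max_{1\le i\le N}r_i(\hat y)$ is at least:*

*(a) $c_0R\big[(N/Q)^{3/2}+Q^{-1/2}\big]$, for every such method;*

*(b) $c_0R\sqrt{N/Q}$, if the method is oblivious;*

*(c) $c_0RN/Q$, if the method is deterministic.*

*If the method returns a finite list, the same bounds hold for the largest mean residual over the list.*

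**Proof.** Affine mappings have convex residuals, so the assertion about lists follows by taking barycenters.

Each example uses orthonormal vectors $e_1,\dots,e_s$. Put $c=R/\sqrt s$ and $[x]_j=\langle x,e_j\rangle$, with the convention $[x]_0=c$. The common fixed point will be $c(e_1+\dots+e_s)$.

**Step 1.** *Choice of the vectors.* In Steps 2 and 3 we use a finite family of problems. A run has a *level*, which starts at zero and increases by at most one per query. The examples have the following property. If a query at level $k<s$ is orthogonal to $e_{k+1},\dots,e_s$, then its answer is given by a formula involving only the query point and $e_1,\dots,e_{k'}$, where $k'$ is the level after the query.

We claim that the vectors can be chosen, once for the whole family, so that almost surely
$$\text{every query or output at a level }k<s\text{ is orthogonal to }e_{k+1},\dots,e_s.\tag{17}$$

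Suppose $e_1,\dots,e_k$ have been chosen. For each problem, simulate the method using the answer formulas. Stop at the output, or at the query that would raise the level to $k+1$. These simulations need only $e_1,\dots,e_k$, and they produce finitely many random vectors. Choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and almost surely orthogonal to all these random vectors.

For a finitely branching method this is possible because the random vectors take finitely many values. In a nonseparable space, choose all $e_j$ from an uncountable orthonormal family $\{b_t\}$. For a random vector $X$ and a positive integer $j$, Bessel's inequality gives
$$\sum_t\mathbb P\big(|\langle X,b_t\rangle|>1/j,\ \|X\|\le j\big)\le j^4.$$
Hence only countably many $b_t$ are excluded.

The simulations for successive $k$ extend one another, so they satisfy (17). By induction on the number of queries, they almost surely agree with the true runs as long as the level is below $s$. This proves the claim.

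**Step 2.** *Two shifts.* Let $U_+$ and $U_-$ be the identity on the orthogonal complement of $e_1,\dots,e_s$. On the coordinates, put
$$\begin{aligned}U_+&:([x]_1,\dots,[x]_s)\mapsto([x]_s,[x]_1,\dots,[x]_{s-1}),\\U_-&:([x]_1,\dots,[x]_s)\mapsto(2c-[x]_s,[x]_1,\dots,[x]_{s-1}).\end{aligned}$$
Let two of the $T_i$ be these affine isometries, and let the others be the identity. Define the level as the number of queries to $U_\pm$. The property required in Step 1 holds.

If the output occurs below level $s$, then $[\hat y]_s=0$. Hence $\|U_+\hat y-U_-\hat y\|=2c$, and
$$\max_ir_i(\hat y)\ge R/\sqrt s.\tag{18}$$
Taking $s=Q+1$ gives the bound $R/\sqrt{Q+1}$ for every method.

For an oblivious method, place $U_\pm$ at the two indices with the smallest expected numbers of queries. Their combined expected count is at most $2Q/N$. With probability at least $1/2$, the level stays below $s=\lfloor4Q/N\rfloor+1\le5Q/N$. Now (18) proves (b).

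**Step 3.** *A chain with random labels.* Put $s=\lceil16Q/N\rceil\le17Q/N$. If $s>N/2$, then $Q>N^2/34$ and $(N/Q)^{3/2}\le34Q^{-1/2}$. In this case (a) follows from Step 2.

Suppose $s\le N/2$, and define the hyperplanes
$$H_k=\{x:[x]_k=[x]_{k-1}\},\qquad1\le k\le s.$$
Choose distinct indices $j_1,\dots,j_s$ uniformly at random. Put $T_{j_k}=P_{H_k}$, and let the remaining mappings be the identity. The level increases from $k$ to $k+1$ exactly when $j_{k+1}$ is queried at level $k$. Step 1 applies, because a point orthogonal to $e_{k+1},\dots,e_s$ lies in $H_j$ for all $j\ge k+2$.

Call a level *short* if it is reached and then left within $N/8$ queries. Condition on the seed and on $j_1,\dots,j_k$. Until level $k$ is left, the run does not depend on the remaining labels. Since $j_{k+1}$ is uniform on at least $N/2$ indices, level $k$ is short with probability at most $1/4$.

If level $s$ is reached within $Q$ queries, then more than $s/2$ levels are short. By Markov's inequality, this has probability at most $1/2$. Hence some fixed choice of labels makes the output occur below level $s$ with probability at least $1/2$. On that event $[\hat y]_s=0$, and
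$$c\le\sum_{k=1}^s\big|[\hat y]_k-[\hat y]_{k-1}\big|\le\sqrt2\,s\max_ir_i(\hat y).$$
The error is therefore at least $R/(\sqrt2\,s^{3/2})$. Choosing the better of this example and the one in Step 2 proves (a).

**Step 4.** *Deterministic methods.* For $N<4$, (c) follows from Step 2. Otherwise, put $h=\lfloor N/4\rfloor\ge N/8$. We may assume that exactly $Q$ queries are made. Divide them into $s=\lceil Q/h\rceil\le9Q/N$ rounds of at most $h$ queries each.

Let $J_k$ be the set of indices that have the same parity as $k$ and are not queried in round $k$. Then $|J_k|\ge h$. Let $T_i$ be the projection onto the intersection of the hyperplanes $H_k$ with $i\in J_k$. Their normals are mutually orthogonal, so
$$T_ix=x+\sum_{k:\,i\in J_k}(P_{H_k}x-x).$$
After round $k$, choose $e_k$ orthogonal to the earlier vectors and to all queries made so far. Choose $e_s$ orthogonal to the output as well. This construction is consistent: for a query in round $k$, the term for $H_k$ is absent and all later terms vanish, so the answer uses only data already chosen.

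Since $[\hat y]_s=0$, we obtain
$$\sum_{i=1}^Nr_i(\hat y)^2\ge\frac h2\sum_{k=1}^s\big([\hat y]_k-[\hat y]_{k-1}\big)^2\ge\frac{hR^2}{2s^2}.$$
Thus $\max_ir_i(\hat y)\ge R/(4s)\ge RN/(36Q)$. □

Theorem 3(a) shows that (12) is optimal in both $N$ and $Q$, up to a structural constant. It also shows that (13) is optimal when $N$ is bounded or $Q\le N^{7/6}$. By Theorem 3(b), the improvement in $N$ requires adaptive indices. By Theorem 3(c), attaining (12) requires randomization when $N\ll Q\ll N^2$.

Two questions are not settled here. For general strict pseudocontractions, we do not know whether the factor $N^{1/3}$ in (13) can be removed. For pseudomonotone $A$ that is not monotone, we bound $r_0$ at every point of $Y$, but not at $\bar y$.

We close with an illustration. Take $R=1$ and $N=\lceil\varepsilon^{-4/3}\rceil$. By Theorem 3(b), the cyclic algorithms of [4] need $\Omega(\varepsilon^{-10/3})$ evaluations in the worst case to reach residual $\varepsilon$. This holds even for affine isometries, and whatever averaging is applied to their iterates. Every deterministic method needs $\Omega(\varepsilon^{-7/3})$ evaluations on affine nonexpansive mappings. With probability at least $3/4$, Algorithm 2 needs $O(\varepsilon^{-2})$ on such mappings, which is the order already required for two of them.
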